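# Boundary Control and Observer Design for a Parabolic-Elliptic System with Constant Coupling of Any Size: The Optimal Cost Exponent in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parabolic equation coupled to an invertible elliptic equation is considered on a smooth bounded domain of any dimension. The coefficients are constant and need not be small. Only the parabolic equation is actuated, through its Neumann data on an arbitrary nonempty open part of the boundary. A finite-dimensional space of modes, trivial outside a discrete set of couplings, cannot be affected by any input. On its complement, an explicit finite-rank feedback gives any decay rate $\lambda\ge1$ with overshoot at most $e^{c\sqrt\lambda}$. The least possible cost, which counts both overshoot and control energy, is then compared with that of the heat equation. Their logarithms, divided by $\sqrt\lambda$, have the same lower and upper limits, and the feedback attains these limits. An observer that measures only the parabolic state on an open part of the boundary is obtained by duality. If there are no uncontrollable or unobservable modes, a switched output feedback brings the system to rest in any prescribed time.

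## 1. Introduction

Parabolic-elliptic systems describe two diffusing quantities, one of which reaches equilibrium much faster than the other. Chemotaxis and lithium-ion cells are standard examples. The coupling can destabilize an otherwise stable diffusion, and often only one of the two quantities can be actuated.

Alalabi and Morris [1] studied such a system on an interval, with one Neumann input in the parabolic equation. Their main theorem states that the backstepping law of the heat equation stabilizes the coupled system if the coupling satisfies a smallness condition, recalled in (22) below. They asked for weaker conditions, for both the controller and the observer. Fenza, Labbadi and Ouzahra [5] adapted this design to a class of nonlinear systems.

Stronger results are now available in one dimension. Wang and Fridman [16] obtained arbitrary decay rates for parabolic-elliptic systems by modal decomposition. They use one actuator and one sensor when the eigenvalues are simple, and two of each otherwise. Gagnon, Hayat, Marx, Xiang and Zhang [9] constructed Fredholm backstepping transformations of size $e^{c\sqrt\lambda}$ for self-adjoint operators whose eigenvalues grow like $n^2$ and satisfy a gap condition.

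In higher dimension, the Fattorini–Hautus test decides whether a given rate can be reached [2], but it does not estimate the overshoot. Overshoot $e^{c\sqrt\lambda}$ is known for parabolic equations with interior control [17, 18]. Null controllability of parabolic-elliptic systems is known with interior control [7], and locally for a one-dimensional chemotaxis model with boundary control [3]. The usual ways of treating a boundary input are not available for the present system in higher dimension. The spectral gap is lost, and enlarging the domain creates a second boundary input in the elliptic equation.

The first contribution of this paper is Theorem 11. It concerns constant coefficients with an invertible elliptic operator, on any smooth bounded connected domain, with control on any nonempty open boundary patch. It has no smallness condition and gives three conclusions.

- An explicit feedback achieves rate $\lambda$ with overshoot $e^{c\sqrt\lambda}$, apart from finitely many modes that no input can affect.
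- The cost of this feedback is within a factor $c\sqrt\lambda$ of the least cost of any control achieving rate $\lambda+1$.
- The least cost equals that of the uncoupled heat equation, up to a bounded shift of $\lambda$ and a factor $e^{o(\sqrt\lambda)}$.

The resulting criterion for stabilizability is the Fattorini–Hautus test and is not itself new. To my knowledge, the overshoot bound is new in dimension at least two, and the comparison with the heat equation is new in every dimension.

The feedback is the classical Gramian law [10, 15], applied to the slow modes as in [14]. The difficulty is to bound the inverse Gramian. A conformal change of the Laplace variable turns the boundary response of the coupled system into that of the heat equation, up to a remainder that is holomorphic outside a fixed disc. An all-pass filter of high order then suppresses the remainder. Transferring control estimates between equations is the idea of transmutation [13], and splitting frequencies goes back to [11]. The only observability estimate taken from the literature is the one for the heat equation [6, 8].

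The second contribution is an observer and an output feedback with the same type of bound. If no mode is uncontrollable or unobservable, the iteration of Coron and Nguyen [4] gives stabilization in any prescribed time $T\le1$. The system is then null controllable through the parabolic boundary condition alone, at cost $e^{c/T}$.

Section 2 treats well-posedness and the uncontrollable modes. Section 3 contains the controller and the main theorem. Sections 4 and 5 treat the observer and output feedback, and Section 6 concludes.

## 2. Well-posedness and stability of the system

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded connected open set with smooth boundary. Let $\Gamma\subset\partial\Omega$ be nonempty and relatively open. The system is

$$w_t=\Delta w-\rho w+\alpha v\quad\text{in }\Omega,\tag{1}$$

$$0=\Delta v-\gamma v+\beta w\quad\text{in }\Omega,\tag{2}$$

$$\partial_{\mathbf n}w=\mathbf 1_\Gamma u,\qquad \partial_{\mathbf n}v=0\quad\text{on }\partial\Omega,\tag{3}$$

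with $w(0)=w_0$ and real constants $\rho,\alpha,\beta,\gamma$. The system of [1] is the case $\Omega=(0,1)$, $\Gamma=\{1\}$. The heat equation is the case $\rho=\alpha=0$.

Put $H=L^2(\Omega)$ and $U=L^2(\Gamma)$, with both norms written $\|\cdot\|$. Scalars are complex, but all gains constructed below are real. Let $C:H^1(\Omega)\to U$ be the trace on $\Gamma$. Let $L=-\Delta$ with Neumann conditions, with real orthonormal eigenfunctions $\phi_n$ and eigenvalues $0=\mu_0<\mu_1\le\mu_2\le\cdots$.

As in [1], it is assumed throughout that
$$\gamma\ne-\mu_n\quad\text{for all }n.$$
The letter $c$ denotes positive constants that depend only on the domain, the boundary patches and the four coefficients.

Equation (2) gives $v=\beta(\gamma+L)^{-1}w$. Thus $\|v\|_{H^2}\le c\|w\|$, and it suffices to estimate $w$. Define
$$p(\zeta)=\zeta+\rho-\frac{\alpha\beta}{\gamma+\zeta},\qquad P=p(L),\qquad \nu_n=p(\mu_n).$$
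The operator $P$ is self-adjoint and $P-L$ is bounded. With
$$\mathfrak p(f,\varphi)=\langle\nabla f,\nabla\varphi\rangle+\langle(P-L)f,\varphi\rangle,$$
the weak form of (1)–(3) is
$$\langle\dot w,\varphi\rangle+\mathfrak p(w,\varphi)=\langle u,C\varphi\rangle,\qquad\varphi\in H^1(\Omega).\tag{4}$$
The trace theorem and the boundedness of $P-L$ give
$$\|Cf\|\le c\|f\|_{H^1},\qquad \|f\|_{H^1}^2\le\mathfrak p(f,f)+c\|f\|^2.\tag{5}$$

**Theorem 1.** *For $w_0\in H$ and $u\in L^2(0,T;U)$, equation (4) has a unique solution in $C([0,T];H)\cap L^2(0,T;H^1)$. For every bounded $K:H\to U$, the feedback $u=Kw$ defines a $C_0$-semigroup on $H$.*

**Proof.** By (5) and Young's inequality, the forms $\mathfrak p(f,\varphi)$ and $\mathfrak p(f,\varphi)-\langle Kf,C\varphi\rangle$ are continuous on $H^1$. They become coercive after a multiple of $\langle f,\varphi\rangle$ is added. Lions' theorem [12] applies. $\square$

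If $z$ is a finite combination of eigenvectors of $P$, testing (4) with $e^{tP}z$ gives
$$\langle w(t),e^{tP}z\rangle-\langle w_0,z\rangle=\int_0^t\langle u(s),Ce^{sP}z\rangle\,ds.\tag{6}$$

Let $N$ be the span of the eigenvectors of $P$ that vanish on $\Gamma$, and let $\Pi_N$ be the orthogonal projection onto $N$. Let $\omega_\Gamma$ be the least eigenvalue of $P$ on $N$, with $\omega_\Gamma=+\infty$ if $N=\{0\}$.

**Theorem 2.** *The space $N$ is finite-dimensional. It is trivial unless*
$$\alpha\beta=-(\gamma+\mu_m)(\gamma+\mu_n)\quad\text{for some }\mu_m\ne\mu_n.\tag{7}$$
*For every input, $\Pi_Nw(t)=e^{-tP}\Pi_Nw_0$. In particular, no control stabilizes the system if $\omega_\Gamma\le0$.*

**Proof.** Suppose that $L\phi=\mu\phi$ and $C\phi=0$. Then $\phi$ has zero Cauchy data on $\Gamma$, so its extension by zero across $\Gamma$ solves the Helmholtz equation. By analyticity, $\phi=0$.

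An eigenvector of $P$ that vanishes on $\Gamma$ must therefore involve two distinct eigenvalues of $L$. Since
$$\nu_m-\nu_n=(\mu_m-\mu_n)\Big(1+\frac{\alpha\beta}{(\gamma+\mu_m)(\gamma+\mu_n)}\Big),$$
this forces (7). Only finitely many pairs satisfy (7), because $\mu_n\to\infty$ and $\inf_n|\gamma+\mu_n|>0$. The formula for $\Pi_Nw$ follows from (6) with $z\in N$. $\square$

For fixed $\gamma$, the values of $\alpha\beta$ in (7) form a discrete set. Condition (7) never holds when $\gamma>0$ and $\alpha\beta\ge-\gamma^2$.

## 3. Stabilization

A *strategy* is any rule that assigns an input to each $w_0\in N^\perp$. It need not be linear or a feedback. Its *cost at rate $\lambda$* is the least $M$ such that
$$\sup_{t\ge0}e^{\lambda t}\|w(t)\|\le M\|w_0\|,\qquad \|e^{\lambda t}u\|_{L^2(0,\infty;U)}\le M\|w_0\|$$
for all $w_0\in N^\perp$. Let $\mathcal M(\lambda)$ be the infimum of the cost over all strategies. Let $\mathcal M_0(\lambda)$ be the same quantity for the heat equation with the same $\Omega$ and $\Gamma$. Both functions are nondecreasing.

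### 3.1 The control law and the target system

Let $S$ be either $L$ acting on $X^L=H$, or $P$ acting on $X^P=N^\perp$. In both cases, no eigenvector of $S$ vanishes on $\Gamma$. For $\lambda\ge1$, let $X^S_\lambda\subset X^S$ be the span of the eigenvectors with eigenvalue at most $\lambda$. This space is finite-dimensional.

For $z\in X_\lambda^S$ and $a>\lambda$, put $Y^S_z(s)=C(s-S)^{-1}z$ and
$$|z|_{S,a}^2=\int_0^\infty e^{-2at}\|Ce^{tS}z\|^2dt=\frac1{2\pi}\int_{\mathbb R}\|Y_z^S(a+i\tau)\|^2d\tau .$$
The second equality is Plancherel's theorem. Distinct exponentials are linearly independent, so $|\cdot|_{S,a}$ is a norm. It is nonincreasing in $a$. By (5),
$$\|Cz\|\le c\sqrt\lambda\,\|z\|,\qquad |z|_{S,\lambda+1}\le c\sqrt\lambda\,\|z\|,\qquad z\in X^S_\lambda.\tag{8}$$
Let $\Theta_S(\lambda)$ be the least number in $[1,\infty)$ such that
$$\|z\|\le\Theta_S(\lambda)\,|z|_{S,\lambda+1},\qquad z\in X_\lambda^S.\tag{9}$$
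The function $\Theta_S$ is nondecreasing.

Fix $\lambda\ge1$. Choose a real orthonormal basis $\psi_j$ of $X_\lambda^P$ with $P\psi_j=\sigma_j\psi_j$. Define $Q$ on $X^P_\lambda$ by the matrix
$$Q_{jk}=\frac{\int_\Gamma\psi_j\psi_k}{2(\lambda+1)-\sigma_j-\sigma_k}.$$
Then $\langle Qz,z\rangle=|z|_{P,\lambda+1}^2$. Hence $Q$ is positive definite, $\|Q\|\le c\lambda$ and $\|Q^{-1}\|\le\Theta_P(\lambda)^2$. With $\Pi_\lambda$ the orthogonal projection onto $X_\lambda^P$, the control law is
$$u=K_\lambda w:=-CQ^{-1}\Pi_\lambda w.\tag{10}$$
If $X_\lambda^P=\{0\}$, this means $K_\lambda=0$.

**Theorem 3.** *Under (10), the transformation $\chi=Q^{-1}\Pi_\lambda w$ leads to the target system*
$$\dot\chi=\big(P-2(\lambda+1)\big)\chi.$$
*Moreover, $\|K_\lambda\|\le c\sqrt\lambda\,\Theta_P(\lambda)^2$, and*
$$\|e^{(\lambda+1)t}u\|_{L^2(0,\infty;U)}\le\Theta_P(\lambda)\|w_0\|,\tag{11}$$
$$\|w(t)-e^{-tP}\Pi_Nw_0\|\le c\sqrt\lambda\,\Theta_P(\lambda)\,e^{-\lambda t}\|w_0\|.\tag{12}$$

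**Proof.** The bound on $K_\lambda$ follows from (8). Put $a=\lambda+1$, and let $C_\lambda$ be the restriction of $C$ to $X_\lambda^P$. The definition of $Q$ reads
$$C_\lambda^*C_\lambda=2aQ-PQ-QP.$$
Since $u=-C_\lambda\chi$, projecting (4) gives
$$Q\dot\chi=-PQ\chi-C_\lambda^*C_\lambda\chi=Q(P-2a)\chi,$$
which is the target system.

The function $V=\langle Q\chi,\chi\rangle$ satisfies $\dot V=-2aV-\|u\|^2$. Therefore
$$e^{2at}V(t)+\int_0^te^{2as}\|u\|^2ds=V(0)\le\Theta_P(\lambda)^2\|w_0\|^2.$$
This proves (11). Since $\|\Pi_\lambda w\|^2\le\|Q\|V$, it also bounds $\Pi_\lambda w$ by the right side of (12).

It remains to estimate $f=w-\Pi_Nw-\Pi_\lambda w$. The quantity $q=\mathfrak p(f,f)-\lambda\|f\|^2$ is nonnegative. By (4) and (5),
$$\tfrac12\tfrac{d}{dt}\|f\|^2+\lambda\|f\|^2+q\le c\|u\|\big(\sqrt q+\sqrt\lambda\,\|f\|\big)\le q+c\|u\|^2+c\sqrt\lambda\,\|u\|\|f\|.$$
Multiply by $e^{2\lambda t}$ and integrate. With $\eta=\sup_{s\le t}e^{\lambda s}\|f(s)\|$, this gives
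$$\eta^2\le\|w_0\|^2+c\|e^{\lambda s}u\|_{L^2}^2+c\sqrt\lambda\,\eta\,\|e^{\lambda s}u\|_{L^1}.$$
Both norms of $u$ are at most $\|e^{as}u\|_{L^2}$. Hence $\eta\le c\sqrt\lambda\,\Theta_P(\lambda)\|w_0\|$, and (12) follows from Theorem 2. $\square$

The same constant bounds the cost of every strategy from below.

**Lemma 4.** *For $\lambda\ge2$,*
$$\Theta_P(\lambda-1)\le\mathcal M(\lambda)\le c\sqrt\lambda\,\Theta_P(\lambda).$$
*The same inequalities hold for $\Theta_L$ and $\mathcal M_0$.*

**Proof.** The upper bound follows from Theorem 3. For the lower bound, take a strategy of finite cost $M$, so that $M\ge1$. Apply it to $w_0=z\in X^P_{\lambda-1}$. Then $|\langle w(t),e^{tP}z\rangle|\le Me^{-t}\|z\|^2$. Letting $t\to\infty$ in (6) and using the Cauchy–Schwarz inequality gives
$$\|z\|^2\le M\|z\|\,|z|_{P,\lambda}.$$
Thus $\Theta_P(\lambda-1)\le M$. The heat equation is a special case. $\square$

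### 3.2 Bounds for the heat equation

The following result is the case of zero lower-order coefficients in [6]; see also [8].

**Lemma 5** ([6]). *Let $\mathcal O$ be a smooth bounded connected open set, and let $B\Subset\mathcal O$ be a ball. There is a constant $c=c(\mathcal O,B)$ with the following property. For $0<T\le1$ and $y_0\in L^2(\mathcal O)$, there is $f\in L^2((0,T)\times B)$ with $\|f\|\le e^{c/T}\|y_0\|$ such that the solution of*
$$y_t=\Delta y+\mathbf 1_Bf,\qquad\partial_{\mathbf n}y=0,\qquad y(0)=y_0$$
*satisfies $y(T)=0$.*

The next lemma uses two standard devices, domain extension and an exponentially weighted energy. The choice $T=\lambda^{-1/2}$ is the one made in [17].

**Lemma 6.** *There is $\delta_0>0$ such that, for $\lambda\ge1$,*
$$\Theta_L(\lambda)\le e^{c\sqrt\lambda},\qquad \mathcal M_0(\lambda)\ge c^{-1}e^{\delta_0\sqrt\lambda/3}.$$

**Proof.** Push a small part of $\Gamma$ outwards. This gives a smooth connected domain $\mathcal O\supset\Omega$ with $\partial\Omega\setminus\Gamma\subset\partial\mathcal O$, and a ball $B\Subset\mathcal O\setminus\overline\Omega$.

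Extend $z\in X_\lambda^L$ to $y_0\in H^1(\mathcal O)$ with $\|y_0\|_{H^1}\le c\sqrt\lambda\|z\|$. Apply Lemma 5 with $T=\lambda^{-1/2}$. Parabolic regularity gives
$$\|y\|_{L^2(0,T;H^2(\mathcal O))}\le c\big(\|y_0\|_{H^1}+\|f\|\big)\le e^{c\sqrt\lambda}\|z\|.$$
The restriction of $y$ to $\Omega$ solves the heat equation with a Neumann input $u$ that vanishes outside $\Gamma$. By the trace theorem, $\|u\|_{L^2(0,T;U)}\le e^{c\sqrt\lambda}\|z\|$. Since $y(T)=0$, identity (6) gives
$$\|z\|^2\le e^{c\sqrt\lambda}e^{(\lambda+1)T}\|z\|\,|z|_{L,\lambda+1}.$$
This proves the first bound.

For the second, apply a strategy of finite cost $M$ to $w_0\equiv1$. Let $\delta(x)=\operatorname{dist}(x,\partial\Omega)$ and $\eta=e^{\sqrt\lambda\,\delta}(w-1)$, so that $\eta(0)=0$. Test the equation for $w-1$ with $e^{2\sqrt\lambda\,\delta}(w-1)$. Since $|\nabla\delta|\le1$ and $\delta=0$ on $\partial\Omega$,
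$$\tfrac12\tfrac d{dt}\|\eta\|^2+\|\nabla\eta\|^2\le\lambda\|\eta\|^2+\|u\|\|C\eta\|\le2\lambda\|\eta\|^2+\|\nabla\eta\|^2+c\|u\|^2.$$
Hence $\|\eta(t)\|\le cMe^{2\lambda t}$. Fix a ball $B_0\subset\Omega$ on which $\delta\ge\delta_0>0$. Writing $1=w-(w-1)$ on $B_0$ gives
$$|B_0|^{1/2}\le cM\big(e^{-\lambda t}+e^{2\lambda t-\delta_0\sqrt\lambda}\big).$$
Take $t=\delta_0/(3\sqrt\lambda)$. $\square$

### 3.3 Comparison with the heat equation

The function $1/p(1/\xi)=\xi+O(\xi^2)$ is holomorphic and invertible near $\xi=0$. Thus $p$ has a holomorphic inverse near infinity. In this subsection, $(S,\tilde S,g)$ stands for either $(L,P,p)$ or $(P,L,p^{-1})$. In both cases
$$g(\zeta)=\zeta+h(1/\zeta),$$
with $h$ holomorphic near $0$. It follows that
$$D(\zeta,\sigma):=\frac{g(\zeta)-g(\sigma)}{\zeta-\sigma}=1-\frac1{\zeta\sigma}\int_0^1h'\Big(\frac\theta\zeta+\frac{1-\theta}\sigma\Big)d\theta.$$
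Fix $r_0\ge1$ and $c_0>0$, valid for both choices of $g$, such that $g$ and $D$ are holomorphic for $|\zeta|,|\sigma|>r_0$ and satisfy
$$|g(\zeta)-\zeta|\le c_0,\qquad|g'(\zeta)|\le2,\qquad|D|\ge\tfrac12,\qquad|\partial_\zeta D|\le c/|\zeta|\tag{13}$$
there.

Let $Z$ be the closed span of $\{\phi_n:n\ge n_0\}$. Here $n_0$ is so large that $Z\perp N$, and that $\mu_n,\nu_n>r_0$ and $p^{-1}(\nu_n)=\mu_n$ for $n\ge n_0$. Then $Z$ reduces both operators and has finite codimension, and $\tilde S=g(S)$ on $Z$. The orthogonal projection of a vector $z$ onto $Z$ is written $z_1$.

**Lemma 7.** *There is $r>r_0$ such that, for $\lambda\ge1$ and $z\in X_\lambda^{\tilde S}$, the function*
$$E(\zeta)=g'(\zeta)\,Y_z^{\tilde S}(g(\zeta))-Y^S_{z_1}(\zeta)$$
*extends holomorphically to a neighbourhood of $\{|\zeta|\ge r\}$. On that set, $\|E(\zeta)\|\le c\sqrt\lambda\,\|z\|/|\zeta|$.*

**Proof.** Logarithmic differentiation gives
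$$k(\zeta,\sigma):=\frac{g'(\zeta)}{g(\zeta)-g(\sigma)}-\frac1{\zeta-\sigma}=\frac{\partial_\zeta D(\zeta,\sigma)}{D(\zeta,\sigma)}.$$
By (13), this function is holomorphic and bounded by $c/|\zeta|$ for $|\zeta|,|\sigma|>r_0$. Now
$$E(\zeta)=C\,k(\zeta,S)z_1+g'(\zeta)\,C(g(\zeta)-\tilde S)^{-1}(z-z_1).$$
The vector $k(\zeta,S)z_1$ lies in $X_\lambda^{\tilde S}$, so (8) bounds the first term. The vector $z-z_1$ lies in the fixed finite-dimensional space $X^{\tilde S}\ominus Z$. The second term is therefore holomorphic and bounded by $c\|z\|/|\zeta|$ outside a fixed disc. $\square$

Fix $R_0\ge\max\{16r^2,\,2c_0+2\}$ so large that $\tilde S\ge-R_0$, and that the eigenvalues of $\tilde S$ on $X^{\tilde S}\ominus Z$ are below $R_0$. For $R\ge R_0$, write $z=z^{\le R}+z^{>R}$ for the spectral splitting of $z$ with respect to $\tilde S$.

The next lemma treats the high frequencies. The essential point is that the ratio $4r/R$ in its error term does not grow with $\lambda$.

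**Lemma 8.** *For $R_0\le R\le\lambda$, every integer $m\ge0$ and every $z\in X_\lambda^{\tilde S}$,*
$$\|z^{>R}\|\le c\,\Theta_S(\lambda+c_0+1)\Big[\Big(\frac{8\lambda}R\Big)^m|z|_{\tilde S,\lambda+1}+\Big(\frac{4r}R\Big)^m\|z\|\Big].$$

**Proof.** Put $a=\lambda+c_0+2$. Then $2r\le a\le2\lambda$, and $z_1\in X^S_{a-1}$ by (13). Let $\|\cdot\|_a$ be the norm of $L^2(a+i\mathbb R;U)$ with measure $d\tau/2\pi$.

If $\operatorname{Re}\zeta=a$, the unit disc centred at $g(\zeta)$ lies in the disc of radius $c_0+1$ centred at $\zeta$. The larger disc lies in $\{\operatorname{Re}s\ge\lambda+1\}$. By subharmonicity,
$$\|Y_z^{\tilde S}(g(\zeta))\|^2\le\frac1\pi\int_{|\xi|<c_0+1}\|Y_z^{\tilde S}(\zeta+\xi)\|^2\,dA(\xi),$$
where $dA$ is area measure. Integrating along the line gives
$$\big\|g'\cdot(Y_z^{\tilde S}\circ g)\big\|_a\le c\,|z|_{\tilde S,\lambda+1}.\tag{14}$$

Introduce the filter
$$b(\zeta)=\frac{\zeta}{2a-\zeta},$$
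which has modulus one on $\operatorname{Re}\zeta=a$. Let $\mathcal P$ be the orthogonal projection onto the Hardy space of $\{\operatorname{Re}\zeta>a\}$. For $\operatorname{Re}\xi<a$,
$$\mathcal P\Big[\frac{b(\zeta)^m}{\zeta-\xi}\Big]=\frac{b(\xi)^m}{\zeta-\xi}.\tag{15}$$
Indeed, $(b(\zeta)^m-b(\xi)^m)/(\zeta-\xi)$ is a strictly proper rational function with no pole other than $2a$. It therefore belongs to the Hardy space of the opposite half-plane. In particular,
$$\mathcal P\big[b^mY_{z_1}^S\big]=Y^S_{b(S)^mz_1}.$$

By Lemma 7 and Cauchy's formula,
$$E(\zeta)=\frac1{2\pi i}\oint_{|\xi|=r}\frac{E(\xi)}{\zeta-\xi}\,d\xi,\qquad|\zeta|>r.$$
On the circle, $|b(\xi)|\le r/a$ and $\|(\cdot-\xi)^{-1}\|_a\le a^{-1/2}$. So (15) yields
$$\|\mathcal P[b^mE]\|_a\le c\,(r/a)^m\|z\|.\tag{16}$$

Multiply the identity defining $E$ by $b^m$ and apply $\mathcal P$. Then (9), (14) and (16) give
$$\|b(S)^mz_1\|\le\Theta_S(a-1)\,|b(S)^mz_1|_{S,a}\le c\,\Theta_S(a-1)\Big[|z|_{\tilde S,\lambda+1}+(r/a)^m\|z\|\Big].$$
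Finally, $z^{>R}$ is a spectral component of $z_1$. Its $S$-eigenvalues lie in $[R/2,a]$, where $b\ge R/(4a)$. Thus $\|z^{>R}\|\le(4a/R)^m\|b(S)^mz_1\|$, and the claim follows. $\square$

The low frequencies are treated by analytic continuation from one vertical line to another.

**Lemma 9.** *For $R_0\le R\le\lambda/4$ and $z\in X_R^{\tilde S}$,*
$$\|z\|\le\Xi\,|z|_{\tilde S,\lambda+1},\qquad\text{where}\quad\log\Xi=c\big(1+\log\Theta_{\tilde S}(4R)\big)\log\frac\lambda R.$$

**Proof.** Now put $a=\lambda+1$, and define $b$ as above with this value of $a$. The Laguerre functions
$$\ell_j(s)=\sqrt{2a}\,\frac{(2a-s)^j}{s^{j+1}},\qquad j\ge0,$$
are orthonormal on the line $\operatorname{Re}s=a$.

The eigenvalues $\sigma$ that occur in $z$ lie in $[-R,R]$, so $|b(\sigma)|\le R/a$. On both lines $\operatorname{Re}s=a$ and $\operatorname{Re}s=4R$, one has $|2a-s|/|s|\le a/(2R)$. Summing a geometric series shows that, on both lines,
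$$Y^{\tilde S}_z(s)=\sum_{j\ge0}y_j\,\ell_j(s),\qquad y_j=\sqrt{2a}\;C(2a-\tilde S)^{-1}b(\tilde S)^jz.$$
Orthonormality and (8) give, respectively,
$$\|y_j\|\le|z|_{\tilde S,a},\qquad\|y_j\|\le c\sqrt{R/a}\,(R/a)^j\|z\|.$$

The norm of $\ell_j$ on the line $\operatorname{Re}s=4R$ is at most $\sqrt{a/R}\,(a/(2R))^j$. Use the first bound on $y_j$ for $j<n$ and the second for $j\ge n$. For every $n\ge1$, this gives
$$|z|_{\tilde S,4R}\le(a/R)^{n+1}|z|_{\tilde S,a}+c\,2^{-n}\|z\|.$$
By (9), $\|z\|\le\Theta_{\tilde S}(4R)|z|_{\tilde S,4R}$. Take the least $n\ge1$ with $c\,2^{-n}\Theta_{\tilde S}(4R)\le\frac12$. Then
$$\|z\|\le2\,\Theta_{\tilde S}(4R)\,(a/R)^{n+1}|z|_{\tilde S,a}.$$
Since $n\le c(1+\log\Theta_{\tilde S}(4R))$ and $\lambda/R\ge4$, this is the stated bound. $\square$

For large $\lambda$, define
$$\varepsilon(\lambda)=\sqrt\lambda\;\frac{\log\log\lambda}{\log\lambda}.$$

**Theorem 10.** *For all sufficiently large $\lambda$,*
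$$\Theta_P(\lambda)\le e^{c\varepsilon(\lambda)}\Theta_L(\lambda+c_0+1),\qquad\Theta_L(\lambda)\le e^{c\varepsilon(\lambda)}\Theta_P(\lambda+c_0+1).$$
*In particular, $\Theta_P(\lambda)\le e^{c\sqrt\lambda}$ for all $\lambda\ge1$.*

**Proof.** Suppose that
$$\Theta_S(\lambda)\le e^{c\sqrt\lambda},\qquad\lambda\ge1.\tag{17}$$
Let $R_0\le R\le\lambda/4$ and $z\in X_\lambda^{\tilde S}$. Lemma 9 and (8) give
$$\|z^{\le R}\|\le\Xi\big(|z|_{\tilde S,\lambda+1}+c\sqrt\lambda\,\|z^{>R}\|\big).$$
Combine this with Lemma 8, and note that $4r/R\le R^{-1/2}$. With $F=c\sqrt\lambda\;\Xi\,\Theta_S(\lambda+c_0+1)\ge1$, the result is
$$\|z\|\le F\Big[(8\lambda/R)^m|z|_{\tilde S,\lambda+1}+R^{-m/2}\|z\|\Big].$$
For $m=\lceil2\log(2F)/\log R\rceil$, the last term is at most $\frac12\|z\|$ and can be absorbed. Hence
$$\log\Theta_{\tilde S}(\lambda)\le\log(2F)+\Big(1+\frac{2\log(2F)}{\log R}\Big)\log\frac{8\lambda}R.\tag{18}$$

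This inequality is used twice. First take $R=R_0$. Since $\Theta_{\tilde S}(4R_0)$ is a fixed finite number, $\log\Xi\le c\log\lambda$. By (17), $\log(2F)\le c\sqrt\lambda$. So (18) gives
$$\log\Theta_{\tilde S}(\lambda)\le c\sqrt\lambda\log\lambda,\qquad\lambda\ge4R_0.\tag{19}$$

Next take $R=\lambda/(\log\lambda)^4$, with $\lambda$ large. By (19), $\log\Theta_{\tilde S}(4R)\le c\sqrt\lambda/\log\lambda$. Therefore $\log\Xi\le c\varepsilon(\lambda)$, and
$$\log(2F)\le\log\Theta_S(\lambda+c_0+1)+c\varepsilon(\lambda)\le c\sqrt\lambda.$$
Also $\log R\ge\frac12\log\lambda$ and $\log(8\lambda/R)\le c\log\log\lambda$. The second term in (18) is thus at most $c\varepsilon(\lambda)$, which proves
$$\log\Theta_{\tilde S}(\lambda)\le\log\Theta_S(\lambda+c_0+1)+c\varepsilon(\lambda).$$

By Lemma 6, hypothesis (17) holds for $S=L$. This gives the first inequality of the theorem. Since $\Theta_P$ is finite and nondecreasing, (17) then holds for $S=P$ as well. This gives the second inequality. $\square$

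### 3.4 The main result

**Theorem 11.** *Let $\Omega$ and $\Gamma$ be as in Section 2. Let $\rho,\alpha,\beta,\gamma$ be any real numbers with $\gamma\ne-\mu_n$ for all $n$.*

*(a) For every $\lambda\ge1$, the finite-rank feedback (10) satisfies $\|K_\lambda\|\le e^{c\sqrt\lambda}$ and*
$$\|w(t)-e^{-tP}\Pi_Nw_0\|\le e^{c\sqrt\lambda}e^{-\lambda t}\|w_0\|,\qquad t\ge0,\quad w_0\in H.\tag{20}$$
*If $\omega_\Gamma>0$, the closed loop is exponentially stable with rate $\min\{\lambda,\omega_\Gamma\}$. If $\omega_\Gamma\le0$, no control stabilizes the system. If (7) does not hold, then $N=\{0\}$ and every rate is reached.*

*(b) The cost of (10) at rate $\lambda$ is at most $c\sqrt\lambda\,\mathcal M(\lambda+1)$.*

*(c) For all sufficiently large $\lambda$,*
$$e^{-c\varepsilon(\lambda)}\mathcal M_0(\lambda-c)\le\mathcal M(\lambda)\le e^{c\varepsilon(\lambda)}\mathcal M_0(\lambda+c).\tag{21}$$
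*The lower and upper limits of $\lambda^{-1/2}\log\mathcal M(\lambda)$ as $\lambda\to\infty$ are positive, finite and independent of $\rho,\alpha,\beta,\gamma$. They are unchanged if $\mathcal M(\lambda)$ is replaced by the cost of (10).*

**Proof.** Part (a) follows from Theorems 2, 3 and 10.

By Theorem 3, the cost of (10) is at most $c\sqrt\lambda\,\Theta_P(\lambda)$. Lemma 4 gives $\Theta_P(\lambda)\le\mathcal M(\lambda+1)$, which proves (b).

Lemma 4 and Theorem 10 give
$$\mathcal M(\lambda)\le c\sqrt\lambda\,\Theta_P(\lambda)\le e^{c\varepsilon(\lambda)}\Theta_L(\lambda+c_0+1)\le e^{c\varepsilon(\lambda)}\mathcal M_0(\lambda+c_0+2).$$
The same chain holds with the two systems interchanged. This proves (21). Since $\varepsilon(\lambda)=o(\sqrt\lambda)$, the lower and upper limits for $\mathcal M$ equal those for $\mathcal M_0$. These are positive and finite by Lemmas 4 and 6. The last assertion follows from (b). $\square$

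### 3.5 The interval

Let $\Omega=(0,1)$ and $\Gamma=\{1\}$, so that $\mu_n=n^2\pi^2$. For $\gamma>0$, the theorem of [1] requires a number $c_2>0$ with
$$c_2+\rho>\frac{|\alpha\beta|}\gamma\Big[1+\sqrt{\tfrac{c_2\pi}8}\,\Big(\operatorname{erfi}\big(\sqrt{c_2/2}\big)\operatorname{erf}\big(\sqrt{c_2/2}\big)\Big)^{1/2}\Big]^2.\tag{22}$$
The Cauchy–Schwarz inequality gives $\operatorname{erfi}(x)\operatorname{erf}(x)\ge4x^2/\pi$, so the bracket is at least $1+c_2/2$. When $\alpha\beta\ge\gamma>0$, condition (22) therefore forces $\rho>\alpha\beta/\gamma$, and the plant is already stable. In the same range, Theorem 11 gives every decay rate for every $\rho$.

On the interval the input is scalar. Each pair in (7) thus yields an eigenvector in $N$, with eigenvalue $\rho+\gamma+(m^2+n^2)\pi^2$. So (10) is stabilizing unless there are $m\ne n$ with
$$\alpha\beta=-(\gamma+m^2\pi^2)(\gamma+n^2\pi^2)\quad\text{and}\quad\rho+\gamma+(m^2+n^2)\pi^2\le0,$$
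in which case no control is.

If $N=\{0\}$, the law has a closed form, because $Q$ is a diagonally scaled Cauchy matrix; compare [9]. Let $J=\{n:\nu_n\le\lambda\}$ and $a_n=\lambda+1-\nu_n$. Then
$$u(t)=-\sum_{n\in J}(-1)^nq_n\int_0^1w(x,t)\cos(n\pi x)\,dx,\qquad q_n=2a_n\prod_{j\in J\setminus\{n\}}\frac{a_n+a_j}{a_n-a_j}.$$
To verify this, evaluate the partial fraction expansion
$$\prod_{n\in J}\frac{s-a_n}{s+a_n}=1-\sum_{n\in J}\frac{q_n}{s+a_n}$$
at $s=a_j$. This gives $\sum_nq_n/(a_j+a_n)=1$. Hence $Q$ maps the vector $(q_n/\phi_n(1))_n$ to $(\phi_j(1))_j$, and the formula follows from the symmetry of $Q$.

## 4. Observer design

Let $\Gamma_o\subset\partial\Omega$ be nonempty and relatively open. It need not meet $\Gamma$. The only measurement is $y=w|_{\Gamma_o}$. On the interval, this can be the single value $w(1,t)$ or the single value $w(0,t)$.

Let $C_o$, $N_o$ and $K_\lambda^o$ be defined as above with $\Gamma_o$ in place of $\Gamma$. Put $G_\lambda=-(K^o_\lambda)^*$. The observer is
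$$\begin{aligned}\hat w_t&=\Delta\hat w-\rho\hat w+\alpha\hat v+G_\lambda(y-C_o\hat w),\\ 0&=\Delta\hat v-\gamma\hat v+\beta\hat w,\\ \partial_{\mathbf n}\hat w&=\mathbf 1_\Gamma u,\qquad\partial_{\mathbf n}\hat v=0.\end{aligned}\tag{23}$$
The error $\mathsf e=w-\hat w$ also controls the elliptic error, since $\|v-\hat v\|_{H^2}\le c\|\mathsf e\|$.

**Theorem 12.** *For $\lambda\ge1$, one has $\|G_\lambda\|\le e^{c\sqrt\lambda}$ and*
$$\|\mathsf e(t)-e^{-tP}\Pi_{N_o}\mathsf e(0)\|\le e^{c\sqrt\lambda}e^{-\lambda t}\|\mathsf e(0)\|.$$
*The observer converges exponentially if $\omega_{\Gamma_o}>0$. Otherwise, no observer converges for all initial states.*

**Proof.** The error satisfies
$$\langle\dot{\mathsf e},\varphi\rangle+\mathfrak p(\mathsf e,\varphi)-\langle C_o\mathsf e,K_\lambda^o\varphi\rangle=0.\tag{24}$$
The form in (24) is the adjoint of $\mathfrak p(f,\varphi)-\langle K_\lambda^of,C_o\varphi\rangle$. So the error semigroup is the adjoint of the closed-loop semigroup for the patch $\Gamma_o$. The operator $e^{-tP}\Pi_{N_o}$ is self-adjoint, and the estimates follow from Theorem 11(a).

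If $\omega_{\Gamma_o}\le0$, take an eigenvector $z\in N_o$ with that eigenvalue. The solution $e^{-tP}z$ does not decay, and it has the same input and output as the zero solution. $\square$

## 5. Output feedback

The observer (23) is now combined with the input
$$u=K_\lambda\hat w.\tag{25}$$
In the weak formulation, each feedback or injection term is bounded by a constant times an $H^1$ norm times an $L^2$ norm. The closed loop is therefore well-posed on $H\times H$, by the proof of Theorem 1. Put $\mathcal E(t)=\|w(t)\|+\|\hat w(t)\|$.

**Theorem 13.** *Suppose that $\omega_\Gamma>0$ and $\omega_{\Gamma_o}>0$. Let $\lambda\ge1$ and $\omega=\min\{\lambda,\omega_\Gamma,\omega_{\Gamma_o}\}$. Then (1)–(3), (23), (25) satisfies*
$$\mathcal E(t)\le e^{c\sqrt\lambda}(1+t)e^{-\omega t}\mathcal E(0).$$
*If either hypothesis fails, no output feedback stabilizes the system.*

**Proof.** By Theorems 11 and 12, the state-feedback semigroup and the error semigroup both have norm at most $e^{c\sqrt\lambda}e^{-\omega t}$. Testing (24) with $\mathsf e$ gives
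$$\tfrac d{dt}\|\mathsf e\|^2+\|\mathsf e\|_{H^1}^2\le c(1+\|G_\lambda\|^2)\|\mathsf e\|^2.$$
Multiply by $e^{2\omega t}$ and integrate to obtain
$$\int_0^te^{2\omega s}\|\mathsf e\|_{H^1}^2ds\le e^{c\sqrt\lambda}(1+t)\|\mathsf e(0)\|^2.$$
The estimate $\hat w$ solves the state-feedback system with source $G_\lambda C_o\mathsf e$. By Duhamel's formula and the Cauchy–Schwarz inequality,
$$e^{\omega t}\|\hat w(t)\|\le e^{c\sqrt\lambda}\Big(\|\hat w(0)\|+\int_0^te^{\omega s}\|\mathsf e\|_{H^1}ds\Big)\le e^{c\sqrt\lambda}(1+t)\mathcal E(0).$$
Since $w=\hat w+\mathsf e$, the bound follows.

The condition $\omega_\Gamma>0$ is necessary by Theorem 2. If $\omega_{\Gamma_o}\le0$, take a nondecaying solution $e^{-tP}z$ with $z\in N_o$. Adding it to any closed-loop trajectory changes neither input nor output, and the two trajectories cannot both tend to zero. $\square$

The dependence on $\sqrt\lambda$ allows the gains to be switched as in [4].

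**Theorem 14.** *Suppose that $N=N_o=\{0\}$, which is the case whenever (7) does not hold. Let $0<T\le1$. There is a piecewise constant function $\lambda(t)$ on $[0,T)$, independent of the initial data, for which (23), (25) gives*
$$\mathcal E(t)+\|u(t)\|\le\exp\Big(\frac cT-\frac1{T-t}\Big)\mathcal E(0),\qquad0\le t<T.$$
*With $u=0$ afterwards, $w(t)=v(t)=0$ for all $t\ge T$.*

**Proof.** By Theorems 11 and 13, there is $c_1\ge1$ such that, for every fixed $\lambda\ge1$,
$$\|K_\lambda\|\le e^{c_1\sqrt\lambda},\qquad\mathcal E(t)\le e^{c_1\sqrt\lambda-\lambda t}\mathcal E(0)\quad(0\le t\le1).$$
Put $t_j=T(1-2^{-j})$ and $\sqrt{\lambda_j}=8c_12^j/T$. Use $\lambda(t)=\lambda_j$ on $[t_j,t_{j+1})$. Then
$$\lambda_j(t_{j+1}-t_j)=4c_1\sqrt{\lambda_j},\qquad\sum_{i<j}\sqrt{\lambda_i}=\sqrt{\lambda_j}-\sqrt{\lambda_0}.$$
Consequently $\mathcal E(t_j)\le\exp\big(-3c_1(\sqrt{\lambda_j}-\sqrt{\lambda_0})\big)\mathcal E(0)$. On $[t_j,t_{j+1})$ this gives
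$$\mathcal E(t)+\|u(t)\|\le2\exp\big(3c_1\sqrt{\lambda_0}-c_1\sqrt{\lambda_j}\big)\mathcal E(0).$$
On the same interval $\sqrt{\lambda_j}\ge1/(T-t)$, which proves the estimate. The input is bounded, so $w$ is continuous at $T$ by Theorem 1. Hence $w(T)=0$. $\square$

**Corollary 15.** *For any $T>0$, system (1)–(3) is null controllable in time $T$ if and only if $N=\{0\}$. In that case, for $T\le1$, a null control can be chosen with $\|u\|_{L^\infty(0,T;U)}\le e^{c/T}\|w_0\|$.*

**Proof.** Necessity follows from Theorem 2. For sufficiency, apply Theorem 14 with time $\min\{T,1\}$, $\Gamma_o=\Gamma$ and $\hat w(0)=0$. $\square$

## 6. Conclusion

For constant coefficients, the size of the coupling is not an obstacle to boundary stabilization. The only obstacle is the finite-dimensional space $N$, which can be nontrivial only under the resonance (7). On its complement, the coupling does not change the lower or upper exponent of the optimal cost. When the corresponding spaces for the actuator and the sensor are both trivial, output feedback brings the system to rest in any prescribed time.

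The results have several limitations. The constants are not uniform as the coefficients approach an uncontrollable or unobservable resonance. For $d\ge2$ the input is a function on $\Gamma$, and the rank of the feedback may grow with $\lambda$. The parameter $\lambda(t)$ in Theorem 14 is unbounded as $t\to T$, and no robustness to measurement noise is claimed. The exponents of the heat equation are not computed here.

The comparison also relies on $P$ being a function of $L$. It does not cover space-dependent coupling, or different types of boundary condition for the two equations.
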